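# A Short Proof of the Error Bounds for Robust Multi-task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the error bounds of Xu and Leng (2012) for multiple-response regression with sparse gross errors, and give a short, self-contained proof. The gross errors are handled first, entry by entry, through one scalar identity. What remains is an ordinary group Lasso calculation, so no conic constraint or joint restricted strong convexity is needed. One term of the published bound lacks a factor, and we show by an example that the statement with a universal constant is false. We prove the corrected statement in a stronger form. We also recover the published inequality with an explicit constant, whose dependence on the restricted minimum eigenvalue is of optimal order.

## 1 Introduction

High-dimensional regression problems with several responses are often tractable because the responses depend on a small common set of features. If a few responses are also corrupted by errors of arbitrary size, a natural model is $Y\approx X\Theta+G$, with $\Theta$ row-sparse and $G$ entry-wise sparse. Xu and Leng (2012) estimate both matrices by penalized least squares, subject to a bound on the entries of $X\Theta$. Their main result, Theorem 1 of that paper, is a deterministic bound on the two estimation errors.

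Their proof treats the two errors together. It derives one conic constraint for the error in $G$ and another for the pair. It then proves a restricted eigenvalue inequality, deduces a conditional restricted strong convexity for the pair, and bounds the error in $X\Theta+G$. It ends by separating cases according to whether strong convexity applies.

We show that the joint analysis is unnecessary. The estimate $\hat G$ is obtained by soft-thresholding a perturbation of the true matrix $G^*$, and the hypotheses keep that perturbation below the threshold. Hence
$$|\hat G_{ij}-G^*_{ij}|\le\min\{\rho,|G^*_{ij}|\},$$
where $\rho$ is the penalty on $G$, however inaccurate $\hat\Theta$ may be. This gives the bound for $G$ at once. It also reduces the effect of the gross errors on $\hat\Theta$ to an additive constant in the usual Lasso inequality.

The individual tools are known. The soft-thresholding form of $\hat G$ appears in She and Owen (2011), and the behavior of soft thresholding under bounded noise goes back at least to Donoho (1995). Agarwal et al. (2012), whose joint analysis Xu and Leng follow, also study a separate two-step estimator for matrix decomposition that begins by thresholding the data. Closest to our argument is Dalalyan and Thompson (2019), who freeze the estimated outliers and regard the coefficient estimate as a Lasso solution. They work under different design assumptions and first control the outliers by a joint analysis. That is the stage which the entry-wise bound removes here.

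For the Lasso calculation we use the sorted blocks of Candès et al. (2006) and Bickel et al. (2009), as do Xu and Leng. Our Lemma 2 is a form of their Lemma 3, and we prove it in one display. Design inequalities valid for all vectors, in place of cone conditions, are used for example by de Castro (2013). The signed quantity in Lemma 2 also occurs in the compatibility factors of Sun and Zhang (2012) and Dalalyan et al. (2017). Our proofs do not rely on any result from these papers.

**Notations:** We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entry-wise norms. The sum and the maximum of the $\ell_2$ norms of the rows are $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$. For a set $I$ of rows or entries, $Z_I$ agrees with $Z$ on $I$ and vanishes on the complement $I^\perp$.

## 2 Problem Formulation and the Main Results

The data are $X\in\mathbb R^{n\times p}$ and
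$$Y=X\Theta^*+W+G^*\in\mathbb R^{n\times q},\qquad\text{where }\|X\Theta^*\|_\infty\le\tau .$$
Let $(\hat\Theta,\hat G)$ be any solution of
$$\min_{\Theta,G}\ \|Y-X\Theta-G\|_F^2+\lambda\|\Theta\|_{1,2}+\rho\|G\|_1\quad\text{subject to }\|X\Theta\|_\infty\le\tau, \tag{1}$$
and put $\hat\Delta^\Theta=\hat\Theta-\Theta^*$ and $\hat\Delta^G=\hat G-G^*$.

Let $\phi_{\min}(t)$ and $\phi_{\max}(t)$ be the minimum and maximum of $\|Xz\|_2^2$ over unit vectors $z$ with at most $t$ non-zero entries. Given integers $S\ge0$ and $1\le S'\le p$, write
$$\alpha=\sqrt{\phi_{\min}(S+S')},\qquad \beta=\sqrt{\phi_{\max}(S')},$$
$$\kappa_1=\frac{\alpha-3\beta\sqrt{S/S'}}{1+3\sqrt{S/S'}},\qquad \kappa_2=\frac{\kappa_1+\beta}{\sqrt{S'}} .$$
These are the coefficients $\kappa_1(S')$ and $\kappa_2(S')$ of Xu and Leng, with the value $c_0=3$ fixed in their proof. The definitions rearrange to
$$\alpha=\kappa_1+3\sqrt S\,\kappa_2 . \tag{2}$$
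We take $\lambda>0$ throughout, and $\kappa_1>0$ whenever $\hat\Delta^\Theta$ is bounded. Both conditions are implicit in the original, which divides inequalities by these numbers.

### Main results

**Theorem 1.** *Assume $\lambda\ge4\|X^\top W\|_{\infty,2}$ and $\rho\ge4\|W\|_\infty+8\tau$. Take any set $A$ of $S$ rows of $\Theta^*$, any set $M$ of $s$ entries of $G^*$, and any $1\le S'\le p$. Put*
$$R=4\lambda\|\Theta^*_{A^\perp}\|_{1,2}+\rho^2s+\rho\|G^*_{M^\perp}\|_1 .$$
*Then*
$$\|\hat\Delta^G\|_F^2\le\rho^2s+\rho\|G^*_{M^\perp}\|_1, \tag{3}$$
$$\|\hat\Delta^\Theta\|_F\le\frac1{\kappa_1}\left[\frac{3\lambda\sqrt S}{2\alpha}+\sqrt{\frac R2}+\frac{\kappa_2R}{\lambda}\right]. \tag{4}$$

To compare this with the published statement, abbreviate
$$\Gamma=6\rho\sqrt s+\sqrt{6\rho\|G^*_{M^\perp}\|_1},\qquad N=\sqrt{\lambda\|\Theta^*_{A^\perp}\|_{1,2}}+\rho\sqrt s+\sqrt{\rho\|G^*_{M^\perp}\|_1},$$
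$$Q_1=\Big(\frac{6\rho\kappa_2\sqrt s}{\lambda}-3\Big)\Gamma,\qquad Q_2=16\kappa_2\Big(\|\Theta^*_{A^\perp}\|_{1,2}+\frac\rho\lambda\|G^*_{M^\perp}\|_1\Big).$$
Under the same hypotheses, Xu and Leng assert that $\|\hat\Delta^G\|_F\le\Gamma$ and that, for a universal constant $c$,
$$\|\hat\Delta^\Theta\|_F\le\max\left\{\frac{c\,(\lambda\sqrt S+N)}{\min(\kappa_1,1)},\ \frac{Q_1}{\kappa_1},\ \frac{Q_2}{\kappa_1}\right\}. \tag{5}$$

The term $\lambda\sqrt S$ in (5) needs a correction. With $\kappa=\min(\kappa_1,1)$ and $d=\|\hat\Delta^\Theta\|_F$, their Section 5.3 arrives at an inequality $d^2\le c'\kappa^{-2}(\lambda\sqrt S\,d+\cdots)$. Solving it gives a term $\lambda\sqrt S/\kappa^2$, whereas (5) has $\lambda\sqrt S/\kappa$. The next theorem covers both the corrected and the published form.

**Theorem 2.** *Under the hypotheses of Theorem 1, $\|\hat\Delta^G\|_F\le\Gamma$ and*
$$\|\hat\Delta^\Theta\|_F\le\frac1{\kappa_1}\max\left\{3\Big(\frac{\lambda\sqrt S}{\alpha}+N\Big),\ Q_1,\ Q_2\right\}. \tag{6}$$
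*In particular:*

1. *The corrected form of (5), with $\lambda\sqrt S$ replaced by $\lambda\sqrt S/\min(\kappa_1,1)$, holds with $c=3$.*
2. *Inequality (5) itself holds with $c=3\max(1,1/\alpha)$.*

Thus (5) holds as published, with an absolute constant, whenever $\phi_{\min}(S+S')$ is bounded below by an absolute constant. Section 3 shows that the factor $1/\alpha$ cannot be avoided in general.

## 3 A Counterexample

We use a design with unit-norm columns, two of which are nearly opposite. Such designs are familiar test cases for the Lasso (see van de Geer, 2017). Fix $0<\epsilon\le1/2$, let $n=p$, and choose $X$ with
$$X^\top X=\begin{pmatrix}1&\epsilon^2-1\\ \epsilon^2-1&1\end{pmatrix}\oplus I_{p-2}.$$
This matrix has eigenvalues $\epsilon^2$, $2-\epsilon^2$ and $1$. Let $\Theta^*_{11}=\Theta^*_{21}=1$, with all other entries zero. Take $W=G^*=0$, $\tau=1$, $\rho=8$ and $\lambda=2\epsilon^2$.

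Then $\|Y\|_\infty\le\|Y\|_F=\sqrt2\,\epsilon\le\tau$, so the conditions on $\tau$, $\rho$ and $\lambda$ hold. Also $X^\top Y=\epsilon^2\Theta^*$, so $\|X^\top Y\|_{\infty,2}=\lambda/2$. The objective in (1), minus its value at $(0,0)$, is
$$\|X\Theta+G\|_F^2+\big(\lambda\|\Theta\|_{1,2}-2\langle X^\top Y,\Theta\rangle\big)+\big(\rho\|G\|_1-2\langle Y,G\rangle\big)\ \ge\ \|X\Theta+G\|_F^2+6\|G\|_1 .$$
Since $X$ is invertible, $(0,0)$ is the unique solution, and $\|\hat\Delta^\Theta\|_F=\sqrt2$.

Now take $A=\{1,2\}$, $M=\emptyset$ and $S'=p-2$. Then $N=Q_1=Q_2=0$, $\alpha=\epsilon$ and $\beta\le\sqrt2$. As $p\to\infty$ we have $\kappa_1\to\epsilon$, so we may fix $p$ with $\kappa_1\ge\epsilon/2$. Inequality (5) then implies $\sqrt2\le4\sqrt2\,c\,\epsilon$, that is,
$$c\ge\frac1{4\alpha}.$$
Letting $\epsilon\to0$ rules out a universal constant. For $\alpha\le1/2$, the constant $3/\alpha$ in Theorem 2 is within a factor of $12$ of the best possible.

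## 4 Conclusion

Under the constraint $\|X\Theta\|_\infty\le\tau$, the two estimation errors can be bounded one after the other. This shortens the analysis and gives explicit constants. The entry-wise bound also shows that $\hat G$ never flags an uncorrupted entry. The argument depends on $\rho$ dominating $\tau$, as the original theorem does, and makes no claim about the unconstrained estimator.

## 5 Proof of Theorem 1

We first bound the gross errors, then prove one inequality for the design, and finally compare $(\hat\Theta,\hat G)$ with $(\Theta^*,\hat G)$. Write $D=\hat\Delta^\Theta$ and $E=\hat\Delta^G$. Since $\hat\Theta$ and $\Theta^*$ are both feasible,
$$\|W\|_\infty+\|XD\|_\infty\le\|W\|_\infty+2\tau\le\rho/4. \tag{7}$$

### 5.1 Entry-wise Bound

**Lemma 1.** *For all $i,j$, we have $|E_{ij}|\le\min\{\rho,|G^*_{ij}|\}$.*

*Proof.* Put $g=G^*_{ij}$ and $z=(W-XD)_{ij}$, so that $|z|\le\rho/4$ by (7). With $\Theta$ fixed at $\hat\Theta$, problem (1) separates over the entries of $G$, and $\hat G_{ij}$ minimizes $(g+z-t)^2+\rho|t|$ over $t\in\mathbb R$. By symmetry, assume $g\ge0$. Then $g+z\ge-\rho/2$, so the minimizer is $\max\{g+z-\rho/2,\,0\}$. Therefore
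$$-E_{ij}=\min\{\rho/2-z,\ g\},$$
which lies between $0$ and $\min\{\rho,g\}$. □

### 5.2 Restricted Eigenvalue Inequality

Define the real number
$$u=\|D_{A^\perp}\|_{1,2}-3\|D_A\|_{1,2},$$
which may have either sign. The next lemma holds for every $p\times q$ matrix $D$.

**Lemma 2.** $\kappa_1\|D\|_F\le\|XD\|_F+\kappa_2u$.

*Proof.* Sort the rows of $D$ outside $A$ by decreasing $\ell_2$ norm. Cut them into consecutive blocks $J_1,J_2,\dots$ of $S'$ rows, the last possibly shorter, and let $J=A\cup J_1$. For $k\ge2$, no row norm in $J_k$ exceeds the average row norm in $J_{k-1}$, so $\sqrt{S'}\|D_{J_k}\|_F\le\|D_{J_{k-1}}\|_{1,2}$.

The definitions of $\alpha$ and $\beta$, applied to each column, give $\|XD_J\|_F\ge\alpha\|D_J\|_F$ and $\|XD_{J_k}\|_F\le\beta\|D_{J_k}\|_F$. By the triangle inequality and (2),
$$\begin{aligned}
\kappa_1\|D\|_F-\|XD\|_F&\le(\kappa_1+\beta)\sum_{k\ge2}\|D_{J_k}\|_F-(\alpha-\kappa_1)\|D_J\|_F\\
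&=\kappa_2\Big(\sqrt{S'}\sum_{k\ge2}\|D_{J_k}\|_F-3\sqrt S\,\|D_J\|_F\Big)\le\kappa_2u .
\end{aligned}$$
The last step uses the block bound above and $\|D_A\|_{1,2}\le\sqrt S\,\|D_J\|_F$. □

### 5.3 Proof of the Main Theorem

*Proof of Theorem 1.* By Lemma 1,
$$\|E\|_F^2\le\rho\|E\|_1\le\rho^2s+\rho\|G^*_{M^\perp}\|_1, \tag{8}$$
which proves (3).

Put $x=\|XD\|_F$. The feasible pairs $(\hat\Theta,\hat G)$ and $(\Theta^*,\hat G)$ have residuals $W-E-XD$ and $W-E$. Comparing their objective values gives
$$\begin{aligned}
x^2&\le2\langle X^\top W,D\rangle-2\langle E,XD\rangle+\lambda\big(\|\Theta^*\|_{1,2}-\|\Theta^*+D\|_{1,2}\big)\\
&\le\frac\lambda2\|D\|_{1,2}+\frac\rho2\|E\|_1+\lambda\big(\|D_A\|_{1,2}-\|D_{A^\perp}\|_{1,2}+2\|\Theta^*_{A^\perp}\|_{1,2}\big).
\end{aligned}$$
The three terms are bounded by the hypothesis on $\lambda$, by (7), and by the triangle inequality on $A$ and $A^\perp$, respectively. Doubling and using (8), we obtain
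$$2x^2+\lambda u\le R. \tag{9}$$

Since $-u\le3\sqrt S\,\|D\|_F$, identity (2) and Lemma 2 give
$$-\alpha u=-\kappa_1u-3\sqrt S\,\kappa_2u\le3\sqrt S\,\big(\kappa_1\|D\|_F-\kappa_2u\big)\le3\sqrt S\,x .$$
So (9) yields $x^2\le\frac{3\lambda\sqrt S}{2\alpha}\,x+\frac R2$, and hence
$$x\le\frac{3\lambda\sqrt S}{2\alpha}+\sqrt{\frac R2}.$$
Inequality (9) also gives $u\le R/\lambda$. Inserting these two bounds into Lemma 2 proves (4). □

## 6 Proof of Theorem 2

Only a comparison of constants remains. The bound $\|\hat\Delta^G\|_F\le\Gamma$ is immediate from (3).

Let $P=\lambda\sqrt S/\alpha+N$ and $m=\max\{3P,Q_1,Q_2\}\ge0$. Since $\sqrt{R/2}\le\sqrt2\,N$, the first two terms in the bracket of (4) sum to at most $3P/2$. Since $6\rho\sqrt s\le\Gamma\le6P$, we have $Q_1\ge36\kappa_2\rho^2s/\lambda-18P$. The third term therefore satisfies
$$\frac{\kappa_2R}{\lambda}\le\frac{\kappa_2\rho^2s}{\lambda}+\frac{Q_2}4\le\frac P2+\frac{Q_1}{36}+\frac{Q_2}4 .$$
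Adding up,
$$\kappa_1\|\hat\Delta^\Theta\|_F\le2P+\frac{Q_1}{36}+\frac{Q_2}4\le\Big(\frac23+\frac1{36}+\frac14\Big)m\le m,$$
which is (6). Claim 1 follows because $\alpha\ge\kappa_1$ by (2). Claim 2 follows because $P\le\max(1,1/\alpha)\,(\lambda\sqrt S+N)$. □
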